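# CQ-free optimality conditions, strong duality and decidability for set-semidefinite problems with mixed-integer indices

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a constraint that is affine in the decision vector and quadratic in an index which runs over the mixed-integer points of a rational, possibly unbounded, polyhedron. The feasible set need not be semialgebraic. For real decision vectors, we prove a first-order optimality criterion for convex costs and construct a strong dual for linear problems with finite value. Neither result needs a constraint qualification. The multipliers are carried by indices, by recession directions, and by *virtual indices*, which may violate integrality but are enforced through Diophantine approximation. For rational data we show that feasibility, also with mixed-integer decision vectors, is equivalent to the feasibility of a system truncated at a priori bounds. Hence feasibility is decidable, and it is decidable in polynomial time when the dimension of the index is fixed. In variable dimension it is #P-hard.

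**Keywords** Set-semidefinite optimization, semi-infinite programming, mixed-integer index set, immobile index, strong duality, decidability

**AMS 2010 subject classifications** 90C34, 90C46, 90C11, 90C60

## 1. Introduction

A set-semidefinite constraint requires a quadratic function, whose coefficients depend on the decision variables, to be nonnegative on a prescribed index set. Semidefinite and copositive programs are the basic examples. Index sets with integer coordinates arise in robust optimization with discrete uncertainty [20]. They also arise in the geometry of numbers, where the quadratics nonnegative on $\mathbb Z^p$ form the Erdahl cone [11, 12].

Without a constraint qualification (CQ), such problems may have no Lagrange multipliers. Unbounded discrete index sets are a classical source of duality gaps [10]. For continuous polyhedral index sets, Kostyukova and Tchemisova [16] removed the need for a CQ by adding first-order multipliers at the *immobile* indices, those active at every feasible point.

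With unbounded integer indices, two new difficulties appear. First, multipliers at indices and recession directions no longer suffice (Example 1). Second, the feasible set is no longer semialgebraic: already $\{x\in\mathbb R^2: t^2+x_1t+x_2\ge0\ \forall t\in\mathbb Z\}$ has infinitely many vertices. So it is not clear that any algorithm can test feasibility. For constraints of degree four in the index, none can, by the unsolvability of Hilbert's tenth problem [18].

The purpose of this work is to resolve both difficulties for quadratic constraints indexed by the mixed-integer points of a rational polyhedron. We obtain a CQ-free optimality criterion (Theorem 1) and a strong dual (Theorem 3). For rational data, a quantitative form of the same argument decides all sentences

$$\exists x\in\mathbb Z^{n_1}\times\mathbb R^{n-n_1}\quad \forall t\in P\cap(\mathbb Z^{p_1}\times\mathbb R^{p-p_1}):\quad f(x,t)\ge0,$$

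where $P$ is a polyhedron and $f$ is affine in $x$ and quadratic in $t$ (Theorem 2 and Corollary 1).

Section 2 fixes the notation. Section 3 states the criteria and compares them with earlier work. Section 4 studies the constraint cone, and Sections 5 and 6 prove Theorems 1 and 2. Section 7 treats duality, and Section 8 concludes.

## 2. Problem setting and basic notation

Let $\mathcal S(k)$ be the space of symmetric $k\times k$ matrices, with inner product $A\bullet B=\operatorname{trace}(AB)$ and associated norm $\|\cdot\|$. For vectors, $|\cdot|$ is the Euclidean norm and $u\circ v=(uv^\top+vu^\top)/2$. We write $\operatorname{cone}$ for the convex conic hull. A vector is *$N$-rational* if its entries are fractions with numerators and denominators at most $N$ in absolute value.

Given an integer matrix $\mathbf B$ and an integer vector $\mathbf b$, put

$$G=\mathbb Z^{p_1}\times\mathbb R^{p-p_1},\quad P=\{t\in\mathbb R^p:\mathbf Bt\ge\mathbf b\},\quad R=\{d:\mathbf Bd\ge0\},\quad M=P\cap G.$$

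We assume $M\neq\emptyset$. Write $\bar t=(1,t)$ and $\hat d=(0,d)$, and use the same accents for sets. A bar never denotes closure. Put $K=\operatorname{cone}(\bar M\cup\hat R)$.

Let $\mathcal A(x)=A_0+\sum_{k=1}^nx_kA_k$ with real $A_k\in\mathcal S(p+1)$, and let $c:\mathbb R^n\to\mathbb R$ be convex. Our problem is

$$\text{minimize } c(x)\quad\text{subject to}\quad f(x,t):=\bar t^\top\mathcal A(x)\bar t\ge0\quad\forall t\in M.\tag{1}$$

Its feasible set is $X=\{x\in\mathbb R^n:\mathcal A(x)\in\mathcal C\}$, where

$$\mathcal C=\{F\in\mathcal S(p+1):\bar t^\top F\bar t\ge0\ \ \forall t\in M\}.$$

An additional affine inequality $\ell(x)\ge0$ can be absorbed by passing to $f(x,t)+2t'\ell(x)$ on $M\times\mathbb R_+$.

### 2.1. Virtual indices and admissible pairs

Let $L$ be a subspace of $\mathcal S(p+1)$ with orthogonal projector $\Pi_L$. Put $[u,v]=\Pi_L(u\circ v)$, so that $[u,v]\bullet F=u^\top Fv$ for $F\in L$. For

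$$L_X:=\operatorname{span}\mathcal A(X),$$

the equality $[u,u]=0$ says that $u$ is immobile.

For a finite set $D$ of vectors, let $W(D)$ be the smallest rational subspace containing $D$. For finite $D\subset R$, define

$$M(D,L)=\{y\in P\cap(G+W(D)):\ [\hat d,\hat d']=[\hat d,\bar y]=0\ \ \forall d,d'\in D\}.$$

We call its elements *virtual indices*. Integrality is relaxed along $W(D)$, provided that all quadratics from $L$ are constant on $y+\operatorname{span}D$. Note that $M(\emptyset,L)=M$.

A *piece* is the set $\hat R$ or one of the sets $\overline{M(D,L)}$. A pair $(u,v)$ is *admissible for $L$* if one of the following holds:

- **(a)** $u=v$, and $u$ lies in a piece;
- **(b)** $[u,u]=0$, and the segment joining $u$ and $v$ lies in a piece;
- **(c)** $[u,u]=0$, $u\in\hat R$ and $v\in K$.

Let $\mathcal M(L)$ be the convex cone generated by the matrices $u\circ v$ with $(u,v)$ admissible. A pair admissible for $L$ is admissible for every subspace of $L$.

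## 3. CQ-free optimality and feasibility criteria

**Theorem 1**
A vector $x^0\in X$ is optimal in (1) iff there exist a subgradient $g\in\partial c(x^0)$ and a matrix

$$Y=\sum_{i=1}^la_i\,u_i\circ v_i,\qquad 0\le l\le n,\quad a_i>0,$$

with all pairs $(u_i,v_i)$ admissible for $L_X$, such that

$$Y\bullet A_k=g_k,\quad k=1,\dots,n;\qquad Y\bullet\mathcal A(x^0)=0.\tag{2}$$

In the second criterion, the decision vector may also be mixed-integer. Put $G_x=\mathbb Z^{n_1}\times\mathbb R^{n-n_1}$, where $0\le n_1\le n$.

**Theorem 2**
There is an absolute integer constant $C$ with the following property. Let $A_0,\dots,A_n,\mathbf B,\mathbf b$ have integer entries of absolute value at most $2^\sigma$, where $\sigma\ge1$ is an integer. Put

$$\Gamma_0=2^{(n+p+2)^C},\qquad \rho=2^{\Gamma_0\sigma},\qquad N=\rho^{\Gamma_0}.$$

Then the following statements are equivalent:

1. $X\cap G_x\ne\emptyset$;
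2. $X\cap G_x$ contains a point of norm at most $\rho$;
3. some $x\in G_x$ with $|x|\le2\rho$ satisfies $f(x,t)\ge-1/N$ for all $t\in M$ with $|t|\le N$.

**Corollary 1**
For rational data, the condition $X\cap G_x\neq\emptyset$ is decidable in exponential space. For every fixed $p$ it is decidable in polynomial time, with $n$ and the number of rows of $\mathbf B$ unrestricted.

Virtual indices cannot be omitted from Theorem 1, even for rational data.

**Example 1**
Let $M=\mathbb Z^7$, $w=(t_4,\dots,t_7)$, $c(x)=x_2$, and

$$f(x,t)=(t_1-\tfrac12)^2-2x_1(t_1-\tfrac12)t_2+2t_2^2+(t_3-\tfrac12)^2+x_2+w^\top\mathcal Q(x_1)w,$$

$$\mathcal Q(x_1)=\begin{pmatrix}1&x_1\\x_1&2\end{pmatrix}\oplus\begin{pmatrix}2x_1&2\\2&x_1\end{pmatrix}.$$

Feasibility forces $\mathcal Q(x_1)\succeq0$, that is, $x_1=\sqrt2$. The first three terms then equal $(t_1-\sqrt2t_2-\frac12)^2$, which is positive on $\mathbb Z^2$ and has infimum zero. Thus $x^0=(\sqrt2,-\frac14)$ is optimal, and no index of $M$ is active at $x^0$.

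By (2), the top left entry of $Y$ equals one. So some pair has $u_i=\bar y$ with $f(x^0,y)=0$, and hence $y\notin M$. The choice $Y=\bar y\bar y^\top$ works, with $y=(\frac12,0,\dots,0)$ and $D=\{(\sqrt2,1,0,\dots,0)\}$. Dropping integrality altogether would give the wrong optimal value $0$.

We close this section with the relation to earlier work. For $p_1=0$, virtual indices are ordinary indices, and Theorem 1 gives the criterion of [16] for rational polyhedra. The chain of subspaces in our proof is a facial reduction in the sense of [5].

When there are no decision variables, Theorem 2 concerns a single rational quadratic, and Del Pia, Dey and Molinaro [9] proved a sharper, polynomial bound. Irrational directions play a role for a single quadratic in Erdahl's description of extreme rays [12] and in Del Pia's certificates of unboundedness by thin rays [7]. Witness bounds for a quadratic over a number field appear in [6]. The successive removal of recession directions that we use is of the kind found in [7, 9]. Our additional task is to control a whole affine family of quadratics uniformly, including its degenerate members.

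Khachiyan and Porkolab [15] combined Kronecker's theorem with bounds on algebraic numbers to find integer points in convex *semialgebraic* sets, which covers continuous index sets. The copositive reformulations of [20] concern bounded mixed-integer index sets. We know of no earlier first-order CQ-free criterion, or decision procedure, for (1) with unbounded integer indices.

## 4. The properties of the cone $\mathcal C$

### 4.1. Two properties of the index set

The first lemma is a form of Meyer's decomposition [19].

**Lemma 1**
There is an integer $N_0\ge2$, bounding the entries of $\mathbf B$, such that every $t\in M$ can be written as

$$t=\tau+r,\qquad\tau\in\operatorname{conv}T\subset M,\qquad r\in\mathbb Z^p\cap\operatorname{cone}U.\tag{3}$$

Here $T$ and $U\subset R\cap\mathbb Z^p$ consist of $N_0$-rational vectors, $|T|\le p+1$ and $|U|\le p$. If the entries of $\mathbf B,\mathbf b$ are bounded by $2^\sigma$, one can take $\log N_0\le(p+1)^{O(1)}\sigma$.

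*Proof.* The polyhedron $P$ is the sum of a polytope and a cone with integer generators, all of the stated size [22]. By Carathéodory's theorem, $t=v+\sum_{u\in U}\mu_uu$ with $v$ in the polytope, $\mu_u\ge0$ and $|U|\le p$. Put $r=\sum\lfloor\mu_u\rfloor u$. Then $\tau=t-r$ lies in $M$ and in a fixed box of the stated size.

The points of $P$ in this box that share the first $p_1$ coordinates of $\tau$ form a polytope contained in $M$. Choose $T$ among its vertices. □

We use the flatness theorem [14]: if a convex body in a $k$-dimensional space misses a full-rank lattice, then some nonzero vector of the dual lattice, viewed as a linear function, varies by at most $\omega=O(k^2)$ on the body. It yields the following form of Kronecker's theorem.

Let $D\subset R$ be finite with $W=W(D)\ne\{0\}$, and let $\Lambda^*\subset W$ be the lattice dual to $\mathbb Z^p\cap W$. A row of $\mathbf B$ that vanishes at $\sum_{d\in D}d$ vanishes on $D$ and, being rational, on $W$. Hence there is $\eta_0\in(0,1]$ such that

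$$e+\sum_{d\in D}d\in R\qquad\text{for all } e\in W,\ |e|\le\eta_0.\tag{4}$$

No nonzero $\xi\in\Lambda^*$ is orthogonal to $D$, because $\xi$ is a rational vector in $W$. So, given $0<\eta\le\eta_0$, all large $S$ satisfy

$$S\ge1/\eta,\qquad S\max_{d\in D}|\xi^\top d|>\omega\quad\text{for all }\xi\in\Lambda^*,\ 0<|\xi|\le\omega/\eta.\tag{5}$$

**Lemma 2**
Under (4) and (5), for every $y\in P\cap(G+W)$ there is $t\in M$ with

$$t=y+e+\sum_{d\in D}s_dd,\qquad e\in W,\quad|e|\le\eta,\quad S\le s_d\le2S.$$

*Proof.* The vectors $e+\sum s_dd$ with these bounds form a convex body $\Omega$ in $W$, and $\Omega\subset R$ by (4). A nonzero $\xi\in\Lambda^*$ varies on $\Omega$ by $2\eta|\xi|+S\sum_d|\xi^\top d|>\omega$. Write $y=g+w$ with $g\in G$ and $w\in W$. By flatness, $w+\Omega$ contains an integer point $z$. Take $t=g+z$. □

If $F\in L$ and $[\hat d,\hat d']=0$ for all $d,d'\in D$, this index satisfies

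$$\bar t^\top F\bar t=(\bar y+\hat e)^\top F(\bar y+\hat e)+2\sum_ds_d\,\hat d^\top F\bar y+2\sum_ds_d\,\hat d^\top F\hat e.\tag{6}$$

### 4.2. The sign of admissible pairs

**Lemma 3**
If $F\in L\cap\mathcal C$ and $(u,v)$ is admissible for $L$, then $u^\top Fv\ge0$.

*Proof.* If the form $F$ is nonnegative on the segment joining $u$ and $v$ and vanishes at $u$, differentiation gives $u^\top Fv\ge0$. So, within each piece, case (b) follows from case (a).

For $t\in M$ and integer $d\in R$, the points $t+kd$, $k\in\mathbb N$, lie in $M$. Hence $\hat d^\top F\hat d\ge0$. By scaling and density this holds for all $d\in R$. This settles the piece $\hat R$.

Now let $D\subset R$ be finite, with $W(D)\ne\{0\}$ and $[\hat d,\hat d']=0$ on $D$. Apply the case just proved to $u=\hat d$ and $v=\pm\hat e+\sum_{d'\in D}\hat d'$, using (4). It gives $\hat d^\top F\hat e=0$, so the last sum in (6) vanishes.

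If $y\in M(D,L)$, the first sum vanishes too, and $\eta\to0$ gives $\bar y^\top F\bar y\ge0$. This proves (a). If $D=\{d\}$ and $y\in M$, divide (6) by $s_d\ge1/\eta$ and let $\eta\to0$. We get $\hat d^\top F\bar y\ge0$, which proves (c). The cases with $W(D)=\{0\}$ are immediate. □

### 4.3. A decomposition of the constraints

Fix $L$. Let $V$ be a nonempty set of at most $p+1$ rational vectors in $\mathbb R^{p+1}$. Call $V$ *singular* if $[z,z]=0$ for some $z\in\operatorname{conv}V$, and fix one such point $z(V)$. Otherwise call $V$ *regular*.

**Lemma 4**
Every $u\in\operatorname{cone}V$ has a representation

$$u=s_0u_0+\sum_{i=1}^ks_iz(V_i),\qquad k\le|V|,\quad s_i\ge0,$$

where the sets $V_i\subset V$, $i\ge1$, are singular. Moreover, either $s_0=0$ and $u_0=0$, or $u_0\in\operatorname{conv}V_0$ for a regular $V_0\subset V$.

*Proof.* Write $u$ as a nonnegative combination of $V$. If the support $V'$ of the coefficients is singular, subtract the largest multiple of a convex coefficient vector of $z(V')$ that keeps the coefficients nonnegative. The support shrinks. Repeat until it is regular or empty. □

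Let $\mathcal D$ be the finite set of all $d\in R$ such that $\hat d=z(V)$ for a singular set $V\subset\hat R$ of $N_0$-rational vectors. Call $D$ *standard* if $D\subset\mathcal D$ and $|D|\le p$. Fix an integer $N_L\ge\max\{N_0,10(p+1)\}$ such that, for every standard $D$, the space $W(D)$ is the kernel of an integer $p\times p$ matrix with entries bounded by $N_L$.

Let $N\ge N_L$ be an integer. An *$N$-cell* is a nonempty set of at most $p+1$ $N$-rational vectors whose convex hull lies in $\hat R$, or in $\overline{M(D,L)}$ for a standard $D$. Let $\Phi_N$ consist of the **nonzero** matrices among the following:

- **(i)** $[u,u]$, where $u\in\operatorname{conv}V$ and $V$ is a regular $N$-cell;
- **(ii)** $[z(V'),v]$, where $V$ is an $N$-cell, $V'\subset V$ is singular and $v\in V$;
- **(iii)** $[\hat d,v]$, where $d\in\mathcal D$, and $v$ is an $N$-rational vector of $K$ or belongs to $\hat{\mathcal D}$.

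All these pairs are admissible. The sets $\Phi_N$ increase with $N$, and their elements have norm at most $N^3$. Each $\Phi_N$ is compact: there are finitely many cells, the matrices (i) never vanish, and (ii), (iii) are finite lists.

For an $N$-cell $V$ and $u\in\operatorname{cone}V$, Lemma 4 gives

$$[u,u]=s_0^2[u_0,u_0]+\sum_{i\ge1}s_i[z(V_i),u+s_0u_0]\in\operatorname{cone}\Phi_N.\tag{7}$$

For each $t\in M$, fix a representation (3) and apply Lemma 4 to $\hat r$ and $\hat U$. This gives

$$t=\tau+s_0d_0+\sum_{i=1}^ks_id_i,\qquad k\le p,\quad d_1,\dots,d_k\in\mathcal D.$$

We call $s_0,\dots,s_k$ the *scales* of $t$. The next lemma is the main step. It says that, when the scales have a gap, the constraint at $t$ is almost a nonnegative combination of constraints with small data, however large $t$ is.

**Lemma 5**
There is an integer $\kappa=(p+1)^{O(1)}$, independent of $L$, with the following property. If $N'>N\ge N_L$ and no scale of $t\in M$ lies in $(N,N')$, then

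$$[\bar t,\bar t]=\sum_ja_j\phi_j+\Xi,\qquad\phi_j\in\Phi_{N^\kappa},\quad a_j\ge0,\quad\|\Xi\|\le\frac{N^\kappa}{N'}\sum_ja_j.\tag{8}$$

*Proof.* Put $J=\{i\ge1:s_i\ge N'\}$ and $D=\{d_i:i\in J\}$. The set $D$ is standard. Write

$$y=t-\sum_{i\in J}s_id_i=\tau+w,\qquad w\in\operatorname{cone}U.$$

Then $|d_0|\le N^2$, $|\bar y-s_0\hat d_0|\le N^4$, and

$$[\bar t,\bar t]=[\bar y,\bar y]+2\sum_{i\in J}s_i[\hat d_i,\bar y]+\sum_{i,j\in J}s_is_j[\hat d_i,\hat d_j].\tag{9}$$

Since $\bar y\in\operatorname{cone}(\bar T\cup\hat U)$, both sums are nonnegative combinations of matrices of type (iii). It remains to treat $[\bar y,\bar y]$.

*Case 1: $s_0\ge N'$.* We have $[\bar y,\bar y]=s_0^2[\hat d_0,\hat d_0]+\Xi$ with $\|\Xi\|\le3N^8s_0\le3N^8s_0^2/N'$. The matrix $[\hat d_0,\hat d_0]$ is of type (i), so (8) follows.

In the remaining cases $s_0\le N$, and so $|w|\le N^4$ and $|\bar y|\le2N^4$.

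*Case 2: $[\hat d_i,\hat d_j]\ne0$ for some $i,j\in J$.* This matrix has coefficient at least $N'$ in (9). Take $\Xi=[\bar y,\bar y]$.

*Case 3: $[\hat d_i,\hat d_j]=0$ for all $i,j\in J$.* Let $W(D)=\ker H$, with $H$ as in the choice of $N_L$. Since $r-w\in W(D)$, the vector $Hr=Hw$ is both integer and of norm at most $N^7$. Therefore $w$ lies in the polytope

$$\{w'\in R:\ Hw'=Hr,\ |w'|_\infty\le N^4\},$$

whose defining integers are bounded by $N^7$. By Carathéodory's theorem, $y$ is a convex combination $\sum_l\mu_ly_l$ of at most $p+1$ points, each the sum of a point of $T$ and a vertex of this polytope. By Cramer's rule they are $N^\kappa$-rational for a suitable $\kappa$. Moreover, $\bar y_l\in K$, $|\bar y_l|\le N^5$, and

$$\operatorname{conv}\{y_l\}\subset P\cap(\operatorname{conv}T+r+W(D))\subset P\cap(G+W(D)).$$

Call $l$ *good* if $[\hat d,\bar y_l]=0$ for all $d\in D$. Let $u=\sum_{l\text{ good}}\mu_l\bar y_l$, and let $\mu$ be the total weight of the other points. The good vectors $\bar y_l$, if there are any, form an $N^\kappa$-cell. So $[u,u]\in\operatorname{cone}\Phi_{N^\kappa}$ by (7).

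Take $\Xi=[\bar y,\bar y]-[u,u]=[\bar y-u,\bar y+u]$. Then $\|\Xi\|\le2N^{10}\mu$. Now expand the first sum in (9) using $\bar y=\sum\mu_l\bar y_l$. Its nonzero terms are of type (iii) and have total coefficient at least $2N'\mu$. This proves (8). □

### 4.4. The dual cone of a linear section

Let $\Theta$ be the closure of the set of matrices $[\bar t,\bar t]/\|[\bar t,\bar t]\|$ with $t\in M$ and $[\bar t,\bar t]\neq0$. Then

$$L\cap\mathcal C=\{F\in L:F\bullet\theta\ge0\ \ \forall\theta\in\Theta\}.$$

**Proposition 1**
Exactly one of the following holds:

- **(A)** $0\in\operatorname{conv}\Phi_N$ for some $N$;
- **(B)** $L\cap\mathcal C$ has nonempty interior in $L$, and its dual cone in $L$ is $\bigcup_N\operatorname{cone}\Phi_N$.

*Proof.* Suppose that $\sum a_j\phi_j=0$ with $a_j>0$ and $\phi_j\in\Phi_N$. By Lemma 3, the nonzero matrix $\phi_1\in L$ is orthogonal to $L\cap\mathcal C$. So (B) fails.

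Suppose that (A) fails, and let $\theta\in\Theta$ be the limit along indices $t^1,t^2,\dots$. Pass to a subsequence along which the number of scales is constant and each scale is bounded or tends to infinity. Lemma 5 applies with a fixed $N$ and with $N'\to\infty$. It gives

$$[\bar t^{\,k},\bar t^{\,k}]=\alpha_k(\psi_k+o(1)),\qquad\alpha_k>0,\quad\psi_k\in\operatorname{conv}\Phi_{N^\kappa}.$$

The last set is compact and misses the origin. So $\theta$ is a positive multiple of one of its points.

Since (A) fails, it follows that $0\notin\operatorname{conv}\Theta$. As $\Theta$ is compact, $\operatorname{cone}\Theta$ is closed and some $F\in L$ is strictly positive on $\Theta$. This $F$ is interior to $L\cap\mathcal C$, and the dual cone is $\operatorname{cone}\Theta\subset\bigcup_N\operatorname{cone}\Phi_N$. Lemma 3 gives the reverse inclusion. □

**Proposition 2**
For every subspace $L_0$ there is a strictly decreasing chain $L_0\supset\dots\supset L_m=\operatorname{span}(L_0\cap\mathcal C)$ such that, for $j=1,\dots,m$,

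$$L_j=L_{j-1}\cap(u_j\circ v_j)^\perp,\qquad L_j^\perp\subset\mathcal M(L_{j-1})+L_0^\perp,\tag{10}$$

where $(u_j,v_j)$ is admissible for $L_{j-1}$. Moreover, $(L_0\cap\mathcal C)^*=\mathcal M(L_m)+L_0^\perp$.

*Proof.* If (A) holds for $L_{j-1}$, let $(u_j,v_j)$ be a pair with positive weight in a vanishing convex combination. Define $L_j$ by (10). Then $L_j\cap\mathcal C=L_{j-1}\cap\mathcal C$ by Lemma 3, and $\pm u_j\circ v_j\in\mathcal M(L_{j-1})+L_{j-1}^\perp$. The inclusion in (10) follows by induction, since the cones $\mathcal M(L_j)$ increase.

The process ends at a subspace $L_m$ satisfying (B). Then $L_0\cap\mathcal C$ spans $L_m$, and

$$(L_0\cap\mathcal C)^*\subset\mathcal M(L_m)+L_m^\perp\subset\mathcal M(L_m)+L_0^\perp.$$

The reverse inclusion follows from Lemma 3. □

## 5. The proof of Theorem 1

Let $X\neq\emptyset$ and put

$$L_0=\operatorname{span}\{A_0,\dots,A_n\},\qquad Z=\Big\{(x_0,x):\sum_{k=0}^nx_kA_k\in\mathcal C\Big\}.$$

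Adding a large multiple of a point of $\{1\}\times X$ to a point of $Z$ makes $x_0$ positive. Hence $\operatorname{span}(L_0\cap\mathcal C)=L_X$.

The closed cone generated by $\{1\}\times X$ is $Z\cap\{x_0\ge0\}$. Since $Z$ meets the open half-space $x_0>0$, the dual of this cone is $Z^*+\mathbb R_+(1,0)$. A functional in $Z^*$ vanishes on the kernel of $(x_0,x)\mapsto\sum x_kA_k$, so it is induced by an element of $(L_0\cap\mathcal C)^*$. Proposition 2 now gives, for $g\in\mathbb R^n$ and $\gamma\in\mathbb R$,

$$g^\top x\ge\gamma\ \ \forall x\in X\iff\exists Y\in\mathcal M(L_X):\ Y\bullet A_k=g_k\ (1\le k\le n),\ \ -Y\bullet A_0\ge\gamma.\tag{11}$$

*Necessity.* If $x^0$ is optimal, some $g\in\partial c(x^0)$ satisfies $g^\top x\ge g^\top x^0$ on $X$. The matrix $Y$ from (11) has $Y\bullet\mathcal A(x^0)\le0$. By Lemma 3, each of its terms is then orthogonal to $\mathcal A(x^0)$. Carathéodory's theorem in $\mathbb R^n$ reduces the number of terms to at most $n$.

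*Sufficiency.* By (2) and Lemma 3, every $x\in X$ satisfies

$$c(x)-c(x^0)\ge g^\top(x-x^0)=Y\bullet\mathcal A(x)\ge0.\qquad\square$$

## 6. The proof of Theorem 2

### 6.1. A quantitative form of Propositions 1 and 2

The *height* of an algebraic number means its absolute logarithmic Weil height. We need two standard facts.

**(H1)** Conjugates have equal heights. The height of a sum, product or quotient of two numbers is at most the sum of their heights plus $\log2$. A nonzero number $\alpha$ of degree $\Delta$ and height $h$ satisfies $\big|\log|\alpha|\big|\le\Delta h$. See [4, Chapter 1].

**(H2)** Let a nonempty compact set be defined by a real first-order formula with a bounded number of quantifier blocks. Suppose that $k\ge2$ bounds the numbers of variables, parameters and atoms, the degrees, and the integer coefficients. Suppose that the parameters lie in a real number field $\mathbb F$ and have heights at most $h\ge1$. Then the set has a point whose coordinates lie in an extension of $\mathbb F$ of degree at most $2^{k^{O(1)}}$ and have heights at most $2^{k^{O(1)}}h$.

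To see (H2), define a coordinate of the lexicographically smallest point by a formula, and eliminate quantifiers with the parameters left free [3, Theorem 14.16]. The resulting polynomials have degrees and bit sizes at most $2^{k^{O(1)}}$. After the parameters are substituted, the coordinate is a root of one of them that is not identically zero.

Fix $\nu\ge\max\{p+1,2\}$, and let the entries of $\mathbf B,\mathbf b$ be bounded by $2^\sigma$. Say that $L$ has *type* $(\Delta,h)$, where $h\ge\sigma$, if the entries of $\Pi_L$ in the standard matrix coordinates lie in a real number field $\mathbb F$ of degree at most $\Delta$ and have heights at most $h$. We use the abbreviations

$$\Gamma=2^{\nu^{O(1)}},\qquad E=(2\Delta)^{\nu^{O(1)}}.$$

The implied constants are absolute and may change from one occurrence to the next.

Let $L$ have type $(\Delta,h)$. By (H2), we may choose each $z(V)$ with degree at most $\Gamma$ over $\mathbb F$ and with heights at most $\Gamma(h+\log N)$ whenever $V$ is $N$-rational.

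For a set $D$ of algebraic vectors, the complexification of $W(D)$ is spanned by their Galois conjugates. The reduced echelon basis of $W(D)$ is rational, and its entries are quotients of minors formed from these conjugates. For standard $D$ they have heights at most $\Gamma h$. So we may take

$$h\le\log N_L\le\Gamma h.$$

Put $\delta_N=\operatorname{dist}(0,\operatorname{conv}\Phi_N)$, with $\delta_N=\infty$ if $\Phi_N$ is empty.

**Lemma 6**
For $N\ge N_L$, either $\delta_N\ge N^{-E}$ or $\delta_N=0$. In the second case there is a convex combination $\sum a_j\phi_j=0$ of elements of $\Phi_N$ such that $a_1\|\phi_1\|\ge N^{-E}$ and $L\cap\phi_1^\perp$ has type $(\Gamma\Delta,\Gamma\log N)$.

*Proof.* A finite distance $\delta_N$ is attained by a convex combination of at most $\nu^2+1$ elements. Fix its elements of types (ii) and (iii), and fix the cells of its elements of type (i). Let the weights, and the points in the convex hulls of these cells, vary.

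Minimizing the squared norm is now a polynomial problem on a compact set. It has $\nu^{O(1)}$ variables and parameters. The parameters have joint degree at most $\Gamma$ over $\mathbb F$ and heights at most $\Gamma\log N$. By (H2), some minimizer obeys bounds of the same form. Number its terms so that $a_1>0$. All claims follow from (H1), because the projector onto $L\cap\phi_1^\perp$ is $F\mapsto\Pi_LF-(\phi_1\bullet F)\phi_1/\|\phi_1\|^2$. □

**Proposition 3**
There is $N_*$ with $N_L\le N_*\le\exp(Eh)$ such that either $\delta_{N_*}=0$, or $L\cap\mathcal C$ contains a ball of $L$ with radius $\exp(-Eh)$ and center of norm at most one.

*Proof.* Let $E_1$ be an integer exponent valid in Lemma 6. Put

$$N_{(0)}=N_L,\qquad N_{(j+1)}=N_{(j)}^{\kappa(E_1+1)+1},\qquad j_*=(\nu^2+1)(p+1)+1,\qquad N_*=N_{(j_*)}.$$

Then $\log N_*\le Eh$. Suppose that $\delta_{N_*}>0$. We may assume $\Theta\neq\emptyset$, since otherwise $L\subset\mathcal C$.

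Let $\theta$ be a convex combination of at most $\nu^2+1$ normalized matrices $[\bar t,\bar t]$. The indices involved have fewer than $j_*$ scales in total. So all these scales miss one interval $(N,N')=(N_{(j)},N_{(j+1)})$ with $j<j_*$. Since $N^\kappa\le N_*$, Lemma 6 gives

$$\delta_{N^\kappa}\ge N^{-\kappa E_1}\ge2N^\kappa/N'.$$

Add the representations (8) with the weights occurring in $\theta$, and let $a$ be the total coefficient of the elements of $\Phi_{N^\kappa}$. Then $\|\theta\|\ge\frac12N^{-\kappa E_1}a$. Taking norms in each representation before adding gives $1\le2N^{3\kappa}a$. Therefore $\|\theta\|\ge\eta:=\exp(-Eh)$.

By Carathéodory's theorem and continuity, $\operatorname{dist}(0,\operatorname{conv}\Theta)\ge\eta$. So some unit matrix $F\in L$ satisfies $F\bullet\theta\ge\eta$ on $\Theta$. The ball of $L$ with center $F$ and radius $\eta$ lies in $\mathcal C$. □

We also need a stable version of Lemma 3. Below, $I$ is the identity matrix.

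**Lemma 7**
Let $F\in L$, $\|F\|\le1$, $\varepsilon>0$ and $F+\varepsilon I\in\mathcal C$. Then $\phi\bullet F\ge-N^E\varepsilon^{1/E}$ for all $N\ge N_L$ and $\phi\in\Phi_N$.

*Proof.* Suppose that $u^\top Fu=0$ and that the form $F$ is at least $-\beta$ on the segment joining $u$ and $v$, where $\beta>0$. Then

$$u^\top Fv\ge-(2+|u|^2+|v|^2)\sqrt\beta.\tag{12}$$

For $\beta\le1$ this follows by evaluating the form at $u+\sqrt\beta v$, and for $\beta>1$ it is trivial. Since $\hat d^\top F\hat d\ge-\varepsilon|d|^2$ on $R$, inequality (12) settles the pairs within $\hat R$.

Let $D$ be standard, with $W(D)\ne\{0\}$ and $[\hat d,\hat d']=0$ on $D$. The lattice $\Lambda^*$ is the orthogonal projection of $\mathbb Z^p$ onto $W(D)$, so its vectors have a common denominator at most $N^\Gamma$. The numbers $\xi^\top d$ in (5) therefore have degree at most $\Gamma\Delta$ and height at most $\Gamma\log(N/\eta)$. Apply (H1) to these numbers and to the entries of $\mathbf B\sum_Dd$. We find that (4) and (5) hold with

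$$\eta_0=N^{-E_2},\qquad S=(N/\eta)^{E_2},$$

for some $E_2$ of the form $E$.

Choose $\eta=N\varepsilon^{1/(4E_2)}$, so that $S=\varepsilon^{-1/4}$. If $\eta>\eta_0$, the lemma already follows from $|\phi\bullet F|\le N^3$. So assume $\eta\le\eta_0$.

Applying (12) to $\hat d$ and $\pm\hat e+\sum_D\hat d'$ gives $|\hat d^\top F\hat e|\le N^E\sqrt\varepsilon$. Let $y\in P\cap(G+W(D))$ with $|\bar y|\le N^2$. The index $t$ of Lemma 2 has $|\bar t|\le N^ES$, and (6) yields

$$\bar y^\top F\bar y+2\sum_ds_d\,\hat d^\top F\bar y\ge-N^E(\eta+S\sqrt\varepsilon+S^2\varepsilon)\ge-N^E\varepsilon^{1/(4E_2)}.\tag{13}$$

For $y\in M(D,L)$ the sum vanishes. Thus (13) bounds the form from below on the convex hull of any $N$-cell in this piece. If $W(D)=\{0\}$, such a bound is immediate. Together with (12), this settles types (i) and (ii).

For type (iii), take $D=\{d\}$ and $y\in M$ in (13), and divide by $s_d\ge\varepsilon^{-1/4}$. This bounds $\hat d^\top F\bar y$ from below as required. Finally, by Lemma 1, an $N$-rational $v\in K$ equals $\sum\alpha_l\bar\tau_l+\hat r$, with $N_0$-rational $\tau_l\in M$, $\alpha_l\ge0$, $\sum\alpha_l\le N$, $r\in R$ and $|r|\le N^4$. Adding the estimates completes the proof. □

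**Proposition 4**
Let $L_0$ be spanned by integer matrices with entries bounded by $2^\sigma$, and put $L_*=\operatorname{span}(L_0\cap\mathcal C)$. Then:

1. $L_*$ has type $(\Gamma,\Gamma\sigma)$;
2. $L_0\cap\mathcal C$ contains a ball of $L_*$ with radius $2^{-\Gamma\sigma}$ and center of norm at most one;
3. if $F\in L_0$, $\|F\|\le1$, $\varepsilon>0$ and $F+\varepsilon I\in\mathcal C$, then $\operatorname{dist}(F,L_*)\le2^{\Gamma\sigma}\varepsilon^{1/\Gamma}$.

*Proof.* The space $L_0$ has type $(1,\Gamma\sigma)$. As long as the first case of Proposition 3 occurs, replace the current space $L$ by the space $L\cap\phi_1^\perp$ of Lemma 6. This preserves $L\cap\mathcal C$, and the process ends at $L_*$ after at most $\nu^2$ steps.

Each step multiplies the degree by at most $\Gamma$. Hence all degrees, and then all exponents $E$, are bounded by a single number $2^{\nu^{O(1)}}$. Each step multiplies the height by at most such a number. This proves statements 1 and 2.

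For statement 3, consider one step. We may assume $\varepsilon\le1$, because $F+I\succeq0$. Lemma 7 and the relation $\sum a_j\phi_j=0$ give $|a_1\phi_1\bullet F|\le N_*^E\varepsilon^{1/E}$. So the projection $F'$ of $F$ onto the next space satisfies

$$\|F-F'\|\le2^{\Gamma\sigma}\varepsilon^{1/\Gamma},\qquad\|F'\|\le1,\qquad F'+(\varepsilon+\|F-F'\|)I\in\mathcal C.$$

Iterating at most $\nu^2$ times proves statement 3. □

### 6.2. Bounds for the feasible set

Now let the data be as in Theorem 2, and put $\nu=n+p+2$.

**Lemma 8**

1. If $X\ne\emptyset$, then $X$ contains a ball of $\operatorname{aff}X$ with radius $2^{-\Gamma\sigma}$ and center $x^*$, where $|x^*|\le2^{\Gamma\sigma}$. The space $\operatorname{aff}X$ is defined by linear equations over a field of degree at most $\Gamma$, with coefficients of height at most $\Gamma\sigma$.
2. If $X=\emptyset$, $\rho\ge1$ and $N\ge(2^\sigma\rho)^\Gamma$, then no $x$ with $|x|\le\rho$ satisfies $f(x,t)\ge-1/N$ for all $t\in M$ with $|t|\le N$.

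*Proof.* Consider the index set $M\times\mathbb R_+\times\{0\}^n$, with points $(t,t'_0,\dots,t'_n)$, and let $\mathcal C^+$ be its cone of nonnegative quadratics. Let $F^+(x_0,x)$ be the matrix of

$$\sum_{k=0}^nx_k\,(\bar t^\top A_k\bar t+2t'_k).$$

Each $x_k$ is an entry of $F^+(x_0,x)$. Moreover, $F^+(x_0,x)\in\mathcal C^+$ iff $x_0\ge0$ and $\sum x_kA_k\in\mathcal C$. Apply Proposition 4 to the range of $F^+$.

Suppose that $X\ne\emptyset$. Then $x_0$ is a nonzero functional on $L_*$, of norm at least $2^{-\Gamma\sigma}$ by (H1). It is nonnegative on the ball of Proposition 4, so its value at the center lies in $[2^{-\Gamma\sigma},1]$. Rescale the ball so that its center is $F^+(1,x^*)$. This proves statement 1, with $\operatorname{aff}X=\{x:F^+(1,x)\in L_*\}$.

Suppose that $X=\emptyset$ and that $x$ satisfies the truncated system in statement 2. Let $t\in M$ with $|t|>N$. Write $t=\tau+\sum_{u\in U}\mu_uu$ as in (3), and put

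$$\lambda=\frac N{2|t|},\qquad t^*=\tau+\sum_{u\in U}\lfloor\lambda\mu_u\rfloor u\in M.$$

Then $|\bar t^*-\lambda\bar t|\le2^{\Gamma\sigma}$, and so $|t^*|\le N$. Consequently $\lambda^2f(x,t)\ge-2^{\Gamma\sigma}\rho N$. Together with the truncated system, this shows that

$$\mathcal A(x)+\varepsilon I\in\mathcal C\qquad\text{for }\varepsilon=2^{\Gamma\sigma}\rho/N.$$

Since $\|F^+(1,x)\|\ge1$, the matrix $F=F^+(1,x)/\|F^+(1,x)\|$ satisfies $F+\varepsilon I\in\mathcal C^+$. But $x_0$ vanishes on $L_*$, so $\operatorname{dist}(F,L_*)\ge2^{-\Gamma\sigma}/\rho$. Statement 3 of Proposition 4 now gives $N<(2^\sigma\rho)^\Gamma$. □

**Lemma 9**
If $X\cap G_x\neq\emptyset$, then this set contains a point of norm at most $2^{\Gamma\sigma}$.

*Proof.* For $n_1=0$, use Lemma 8. Otherwise let $\pi$ be the projection onto the first $n_1$ coordinates. We claim that either the conclusion holds, or some point of $X\cap G_x$ satisfies

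$$\xi^\top\pi x=j,\qquad\xi\in\mathbb Z^{n_1}\setminus\{0\},\quad j\in\mathbb Z,\quad|\xi|,|j|\le2^{\Gamma\sigma}.\tag{14}$$

Suppose first that $\pi(\operatorname{aff}X)\ne\mathbb R^{n_1}$. Lemma 8 and linear algebra give an equation $\alpha_0+\alpha^\top\pi x=0$ valid on $X$, with $\alpha\ne0$ and heights at most $\Gamma\sigma$. For $x\in X\cap G_x$, the rational vector $(1,\pi x)$ is orthogonal to all of $W(\{(\alpha_0,\alpha)\})$. As in Section 6.1, this space has an integer basis with entries at most $2^{\Gamma\sigma}$. One of the basis vectors gives (14).

Suppose now that $\pi(\operatorname{aff}X)=\mathbb R^{n_1}$. By (H1), the restriction of $\pi$ to the direction space of $\operatorname{aff}X$ has a right inverse of norm at most $2^{\Gamma\sigma}$. So the projection of the ball in Lemma 8 contains a ball of radius $r=2^{-\Gamma\sigma}$. Put $b=\lceil\omega+\omega|x^*|/r\rceil+1$.

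For integer $\xi$ with $|\xi|\le\omega/r$, the set $X_\xi=\{x\in X:\xi^\top\pi x\ge b\}$ is the feasible set of a problem (1) with one more index coordinate. By Lemma 8 there is $\rho_1$, with $|x^*|+1\le\rho_1\le2^{\Gamma\sigma}$, such that every nonempty $X_\xi$ has a point of norm at most $\rho_1$.

If the convex body $\pi\{x\in X:|x|\le\rho_1\}$ contains an integer point, the conclusion holds. Otherwise some nonzero integer $\xi$ varies on it by at most $\omega$. Then $|\xi|\le\omega/r$, and $|\xi^\top\pi x|<b$ for all $x\in X$ with $|x|\le\rho_1$. So $X_\xi$ and $X_{-\xi}$ are empty, and (14) follows.

Parametrize the integer solutions $\pi x$ of (14) by $\mathbb Z^{n_1-1}$, with coefficients at most $2^{\Gamma\sigma}$ [22]. We obtain a feasible problem with one integer variable fewer and with $\sigma$ replaced by $\Gamma\sigma$. There are at most $n$ such steps, and $\Gamma^n$ is again of the form $\Gamma$. □

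*Proof of Theorem 2.* Lemma 9 gives $1\Rightarrow2$, and $2\Rightarrow3$ is evident. Let $x$ satisfy statement 3, and substitute its integer coordinates into $f$. The remaining problem has only real variables, and its data are integers bounded by $\rho^2$. For large $C$, the number $N=\rho^{\Gamma_0}$ exceeds the threshold in statement 2 of Lemma 8 for this problem and the radius $2\rho$. So this problem is feasible, which gives statement 1. □

*Proof of Corollary 1.* Clear denominators, take $\rho$ and $N$ from Theorem 2, and put $k=\nu^32^\sigma N^3$. Rounding the real coordinates of $x$ to multiples of $1/k$ changes $f(x,t)$ by at most $1/N$ on $[-N,N]^p$. So $X\cap G_x\ne\emptyset$ iff the compact convex set

$$X'=\{x:\ |x|\le2\rho,\ f(x,t)\ge-1/N\ \ \forall t\in M\cap[-N,N]^p\}$$

meets the lattice $\mathbb Z^{n_1}\times k^{-1}\mathbb Z^{n-n_1}$. Testing a rational point for membership in $X'$ requires solving one bounded mixed-integer quadratic program. A violating index gives a separating inequality. All numbers have exponential bit size, so exhaustive search needs only exponential space.

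Let $p$ be fixed. Replace $A_1,\dots,A_{n_1}$ by a basis of the lattice they generate, and the other $A_k$, $k\ge1$, by a basis of their span. This takes polynomial time and makes $n\le(p+1)(p+2)$. Now $\rho$, $N$ and $k$ have polynomial bit size.

In fixed dimension, a rational quadratic can be minimized over the mixed-integer points of a rational polytope in polynomial time. Ari and Hildebrand [2] proved this for integer points, and the mixed-integer statement is recorded in [8]. So $X'$ has a polynomial-time strong separation oracle. In fixed dimension, Lenstra's algorithm decides in oracle-polynomial time whether a bounded convex set given by such an oracle contains a lattice point [13, Section 6.7]. □

### 6.3. Lower bounds

The exponential dependence on the dimension cannot be removed. The following construction adapts the simulation of arithmetic circuits by semidefinite programs in [23].

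**Proposition 5**
Let $n_1=0$, and let $M$ be $\mathbb Z^p$ or $\mathbb Z\times\mathbb R^{p-1}$.

1. Deciding $X\ne\emptyset$ for rational data, with $p$ part of the input, is #P-hard under polynomial-time Turing reductions.
2. For every $k$ there is an infeasible instance with $n,p=O(k)$ and $\sigma=O(1)$ that becomes feasible when the indices are restricted to $|t|\le2^{2^k}-1$.

*Proof.* Consider a circuit with inputs $0,1$ and operations $+,-,\times$. By the identity

$$2(a-b)(a'-b')=(a+a')^2+(b+b')^2-(a+b')^2-(b+a')^2,$$

each of its values is a difference of two values of a circuit of proportional size that only adds, halves and squares nonnegative numbers.

Introduce one variable per gate of the new circuit, and require it to be at least the result of the gate's operation. By monotonicity, the true gate values uniquely minimize the sum of these variables. This semidefinite program is strictly feasible. Hence primal feasibility, dual feasibility and zero gap form a feasible linear matrix inequality $\mathcal Q(x)\succeq0$, of proportional size and with bounded coefficients, which forces all gate values.

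Let $q$ be a univariate quadratic whose coefficients are circuit values, expressed linearly through $x$. The constraint $q(t_1)+w^\top\mathcal Q(x)w\ge0$ for all $(t_1,w)\in M$ is feasible iff $q\ge0$ on $\mathbb Z$.

Let $a\ge0$ be an integer given by a circuit, and let $j$ be given in binary. The binary digit of $a$ with weight $2^j$ is zero iff

$$q(t_1)=(2^{j+1}t_1+2^j-1-a)(2^{j+1}t_1+2^{j+1}-a)$$

is nonnegative on $\mathbb Z$. Computing this digit is #P-hard [1], which proves statement 1. For statement 2, take $q(t_1)=(t_1-2^{2^k})^2-1$. □

## 7. A strong dual formulation for the linear problem

Let $c(x)=c^\top x$. Relation (11) already gives a strong dual, but it refers to the unknown space $L_X$. We remove this reference by using several levels, following the pattern of the extended duals in [17, 21].

The dual variables are the terms of the sums

$$Y_j=\sum_{i=1}^{l_j}a_{ji}\,u_{ji}\circ v_{ji},\qquad a_{ji}>0,\quad0\le l_j\le n+2,\quad j=1,\dots,n+1.$$

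They determine the subspaces

$$\mathcal L_0=\operatorname{span}\{A_0,\dots,A_n\},\qquad\mathcal L_j=\{F\in\mathcal L_{j-1}:u_{ji}^\top Fv_{ji}=0,\ i=1,\dots,l_j\}.$$

The dual problem is

$$\begin{aligned}\text{maximize }&-Y_{n+1}\bullet A_0,\\ \text{subject to }&(u_{ji},v_{ji})\text{ admissible for }\mathcal L_{j-1}\quad\text{for all }j,i,\\ &Y_j\bullet A_k=0,\quad j=1,\dots,n,\ \ k=0,\dots,n,\\ &Y_{n+1}\bullet A_k=c_k,\quad k=1,\dots,n.\end{aligned}\tag{15}$$

It involves only the data and $O(n^2)$ pairs of vectors. It is not a convex program, since admissibility includes arithmetic conditions.

**Theorem 3**
Weak duality holds between (1) and (15). If (1) has a finite optimal value $\gamma^*$, attained or not, then (15) has an optimal solution with value $\gamma^*$. If, in addition, $c$ and all $A_k$ are rational, then $\gamma^*$ is algebraic.

*Proof.* Let $x\in X$, and take a feasible point of (15). If $j\le n$ and $\mathcal A(x)\in\mathcal L_{j-1}$, the terms of $Y_j\bullet\mathcal A(x)=0$ are nonnegative by Lemma 3. So they vanish, and $\mathcal A(x)\in\mathcal L_j$. By induction $\mathcal A(x)\in\mathcal L_n$, and

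$$c^\top x+Y_{n+1}\bullet A_0=Y_{n+1}\bullet\mathcal A(x)\ge0.$$

Let $\gamma^*$ be finite, and take the chain of Proposition 2 for $L_0=\mathcal L_0$. It ends at $L_X$. We have $m\le n$, because either $L_X\ne\{0\}$, or $A_0$ is a combination of $A_1,\dots,A_n$.

By (10), for $j\le m$ there is $Y'_j\in\mathcal M(L_{j-1})$ with $Y_j:=u_j\circ v_j+Y'_j\in L_0^\perp$. By Carathéodory's theorem, $n+1$ terms suffice in $Y'_j$. Use empty sums for $m<j\le n$, and take $Y_{n+1}$ from (11) with $g=c$ and $\gamma=\gamma^*$, again with at most $n+1$ terms. By induction $\mathcal L_j\subset L_j$ for $j\le m$, so all pairs are admissible. The dual value is at least $\gamma^*$, and hence equal to it.

Let the data be rational. By Proposition 4, the projector onto $L_X$ has algebraic entries. Choose the points $z(V)$ for $L=L_X$ as in Section 6.1. By Proposition 1, the projection of $Y_{n+1}$ onto $L_X$ lies in $\operatorname{cone}\Phi_N$ for some $N$. So $\gamma^*$ is the largest $\gamma$ for which some $Y\in\operatorname{cone}\Phi_N$ satisfies

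$$c^\top x-\gamma=Y\bullet\mathcal A(x)\qquad\text{whenever }\mathcal A(x)\in L_X.$$

This is a real first-order condition with algebraic parameters. Therefore $\gamma^*$ is algebraic. □

## 8. Conclusions

For quadratic constraints indexed by the mixed-integer points of a rational polyhedron, we have shown the following.

- Optimality has a finite first-order certificate without any CQ, and linear problems with finite value have a strong dual. The certificate must be allowed to use virtual indices outside the index set.
- For rational data, a finite optimal value of the linear problem (1) is algebraic, although the feasible set need not be semialgebraic.
- For rational data, mixed-integer feasibility is decidable, and so is the existence of a feasible point whose rational linear cost is at most a given rational number. Both take polynomial time for fixed index dimension.

In variable dimension, feasibility is #P-hard and lies in exponential space. We have not determined its exact complexity. Nor do our results give a procedure for deciding whether a finite optimal value is attained.
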